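# Distributionally Robust Multi-stage Stochastic Programs with ∞-Wasserstein Distance Are EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust program with an ∞-Wasserstein ambiguity set protects a decision against bounded perturbations of every data point. Xie (2020) identified three settings in which the two-stage model has an exact tractable reformulation, and asked what happens with more stages. This paper shows that none of the three extends. Under the $L_\infty$ reference distance, the multi-stage model is EXPTIME-complete. This remains true under Xie's sign condition, or with objective uncertainty only, even if each stage has one random parameter and a constant number of variables and constraints. In these two settings we also determine how the complexity depends on the data. With $N$ sample paths and $H$ stages, an exact linear program solves the model in time $H^{O(N)}$, and every deterministic algorithm needs time $H^{\Omega(N)}$. The lower bounds rely on no unproved complexity assumption. The same construction shows that multi-stage stochastic linear programming with independent coin flips, multi-stage robust linear programming over a box, and quantified linear programming are EXPTIME-complete in constant state dimension.

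**Key words:** Distributionally Robust, Multi-stage, Wasserstein Distance, Reformulation, Complexity.

## 1. Introduction

### 1.1. Setting

A distributionally robust multi-stage stochastic program (DRMSP) has a here-and-now decision $x=y_0$ followed by $H$ stages. In stage $t$, the parameter $\xi_t=(\xi_{qt},\xi_{Tt})$ is observed and a decision $y_t$ is made. The model is

$$
v^*=\inf_{x\in\mathcal X}\ c^\top x+\mathcal Z(x),\qquad
\mathcal Z(x)=\inf_{y}\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f_y(\tilde\xi)],\qquad
f_y(\xi)=\sum_{t\in[H]}(Q_t\xi_{qt}+q_t)^\top y_t .
\tag{1}
$$

The ambiguity set $\mathcal P$ is the ∞-Wasserstein ball of radius $\theta$, with reference distance $\|\cdot\|_p$, around the empirical distribution of sample paths $\zeta^1,\dots,\zeta^N$. Let $U_j=\{\xi:\|\xi-\zeta^j\|_p\le\theta\}$. A policy $y$ consists of Borel functions $y_t(\xi_1,\dots,\xi_t)$ such that, for every $\xi\in\bigcup_jU_j$,

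$$
T_t(y_{t-1})\,\xi_{Tt}+W_ty_t\ge h_t(y_{t-1}),\qquad y_t\in\mathcal Y_t,\qquad t\in[H].
\tag{2}
$$

The mappings $T_t,h_t$ are affine, and $\mathcal Y_0=\mathcal X,\mathcal Y_1,\dots,\mathcal Y_H$ are polyhedra. All data are rational, and the stages are listed one by one in the input. The *decision problem* asks whether $v^*\le0$.

We use two further notions.

- (Sign Condition) Each column of each $T_t$ is nonnegative on all of $\mathcal Y_{t-1}$, or nonpositive on all of $\mathcal Y_{t-1}$.
- (Overlap) $\Delta=\max_j|\{i\ne j:\|\zeta^i_1-\zeta^j_1\|_\infty\le2\theta\}|$. In particular, $\Delta\le N-1$.

For $H=1$, Xie (2020, Theorems 1–3) reformulated (1) as a convex program of polynomial size in three settings: $p=\infty$ with a sign-consistent technology matrix, objective uncertainty only, and constraint uncertainty only with $p=1$. That paper closes by asking for tractable and intractable results in the multi-stage case.

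### 1.2. Related Literature

Three lines of work bear on this question.

(i) *Multi-stage Wasserstein models.* Bertsimas et al. (2023) introduced the data-driven multi-stage model, studied its convergence, and approximated it by decision rules. Sturt (2023) proved NP-hardness for a related optimal stopping problem with Markovian stopping rules and at least three periods. Under stagewise independence, Zhang and Sun (2020) analyzed dual dynamic programming. Under the same assumption, Gao et al. (2024) carried the tractable cases of Hanasusanto and Kuhn (2018) and Xie (2020) over to the nested distance.

(ii) *Complexity of linear optimization under uncertainty.* Two-stage stochastic linear programs are #P-hard (Dyer and Stougie 2006, Hanasusanto et al. 2016). Dyer and Stougie also proved PSPACE-hardness of a multi-stage model whose probabilities depend on the decisions. Two-stage robust linear programming is coNP-complete (Poss et al. 2026). Quantified linear programming, which is multi-stage robust feasibility over a box, is coNP-hard (Subramani 2007). We know of no earlier EXPTIME-hardness result for these models.

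(iii) *Computation with long numbers.* The closest result in spirit is that of Balaji et al. (2019). They showed that finding an optimal action in a finite-horizon Markov decision process is EXPTIME-complete when the horizon is written in binary, and so is exponentially long. Our horizon is at most the input length.

Our proof borrows several ideas. Storing a stack in the digits of a real number is standard (Siegelmann and Sontag 1995). Small linear systems whose planar projections follow a conic very closely appear in Matsui (1996) and Ben-Tal and Nemirovski (2001). Checking a long computation by recursive subdivision is due to Savitch (1970) and Stockmeyer and Meyer (1973). Unconditional bounds of the form $n^{\Omega(k)}$ were obtained for combinatorial games by Adachi et al. (1984).

### 1.3. Contributions

(i) For $p=\infty$, we give an exact linear programming reformulation of DRMSP. Under the sign condition it has at most $N(H+1)^\Delta$ scenarios, so bounded overlap implies tractability (Theorem 1).

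(ii) Our main result is that DRMSP is EXPTIME-complete under the sign condition, and also with objective uncertainty only. Moreover, the exponent $\Delta$ is optimal up to a constant factor among all deterministic algorithms (Theorem 2).

(iii) DRMSP with constraint uncertainty only is EXPTIME-hard for every $p\in[1,\infty]$ (Theorem 3).

(iv) The classical multi-stage stochastic and robust linear models are EXPTIME-complete (Theorem 4).

Two new ingredients drive the proofs. The first is a polytope of constant dimension that reads a tape of any length without error, although none of its variables is required to be integer. The second is a way to make one extra sample path act as an adversary's choice among many alternatives, even when the model is monotone in the uncertainty.

Section 2 collects standard tools, and Section 3 derives the reformulation. Section 4 proves the main result, and Section 5 treats other distances and the classical models. Sections 6 and 7 summarize and conclude.

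*Notation:* We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector, $e_i$ for a unit vector, and $\mathbb I(\cdot)$ for an indicator. Absolute values of vectors are taken entrywise. For a binary relation $\mathcal R$, the relation $\mathcal R^m$ is its $m$-fold composition. An algorithm is a deterministic multitape Turing machine.

## 2. Preliminaries

The members of $\mathcal P$ are the mixtures $\frac1N\sum_j\mathbb P_j$ with $\mathbb P_j(U_j)=1$. This gives the following representation.

**Lemma 1** (Bertsimas et al. 2023). *For every policy $y$,*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f_y(\tilde\xi)]=\frac1N\sum_{j\in[N]}\sup_{\xi\in U_j}f_y(\xi).
\tag{3}
$$

We also need three classical facts.

**Property 1.**

(i) (Minimax, Sion 1958) If $\Phi$ is bilinear, $Y$ is a nonempty polyhedron and $D$ is a nonempty polytope, then $\inf_Y\sup_D\Phi=\sup_D\inf_Y\Phi$.

(ii) (Linear Programming, Schrijver 1998) A rational linear program can be solved in time polynomial in its size.

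(iii) (Universal Simulation, Hennie and Stearns 1966) There is a machine $\mathsf U$ with the following behavior. Let $w=\langle\mathsf M\rangle\#u$ be the description of a machine $\mathsf M$ followed by any word. If $\mathsf M$ halts on $w$ within $J\ge|w|$ steps, then $\mathsf U$ halts on $w$ within $C_{\mathsf M}J\log J$ steps and gives the *opposite* answer. The constant $C_{\mathsf M}$ depends only on $\mathsf M$.

## 3. Tractable Reformulation: $L_\infty$ Reference Distance with Bounded Overlap

With several stages, an observation also tells the decision-maker which samples remain possible. The reformulation records this set.

Let $p=\infty$. For nonempty $S\subseteq[N]$, define the box

$$B_t(S)=\{\xi_t:\|\xi_t-\zeta^j_t\|_\infty\le\theta,\ \forall j\in S\}=B^q_t(S)\times B^T_t(S).$$

When this box is nonempty, let $V_t(S)$ be the vertex set of $B^T_t(S)$. Under the sign condition, keep only the worst vertex. This vertex takes the lower endpoint for nonnegative columns of $T_t$ and the upper endpoint for the others.

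A *node* of depth $t$ is a sequence $u=((S_1,b_1),\dots,(S_t,b_t))$ such that $S_1\supseteq\dots\supseteq S_t\neq\emptyset$, and $B_s(S_s)\ne\emptyset$ and $b_s\in V_s(S_s)$ for all $s\le t$. The nodes form a tree whose leaves have depth $H$. Write $u^-$ for the parent of $u$, and put $S_u=S_t$ and $b_u=b_t$. Let the box $B_u=B_t^q(S_t)$ have center $m_u$ and vector of half-widths $a_u$. We write $u\preceq\omega$ if $u$ is a non-root node on the path to the leaf $\omega$.

**Theorem 1.** *Let $p=\infty$ and $x\in\mathcal X$. Set $y_{\rm root}=x$, and let $t$ denote the depth of $u$. Then*

$$
\begin{aligned}
\mathcal Z(x)=\min_{y,\eta}\quad&\frac1N\sum_{j\in[N]}\eta_j\\
\text{s.t.}\quad&\eta_j\ge\sum_{u\preceq\omega}\left[(Q_tm_u+q_t)^\top y_u+a_u^\top|Q_t^\top y_u|\right],&&\forall\text{ leaves }\omega,\ j\in S_\omega,\\
&T_t(y_{u^-})\,b_u+W_ty_u\ge h_t(y_{u^-}),\quad y_u\in\mathcal Y_t,&&\forall u\ne{\rm root}.
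\end{aligned}
\tag{4}
$$

*Every feasible solution of (4) yields a policy of no greater cost. Under the sign condition, the tree has at most $N(H+1)^\Delta$ leaves.*

*Proof.* The bracket in (4) equals $\max_{g\in B_u}(Q_tg+q_t)^\top y_u$.

*From (4) to a policy.* Given $\xi\in\bigcup_jU_j$, put

$$S_t=\{j:\|\xi_s-\zeta^j_s\|_\infty\le\theta,\ \forall s\le t\}.$$

Then $\xi_t\in B_t(S_t)$ and $S_H=\{j:\xi\in U_j\}$. Under the sign condition, $S_1,\dots,S_t$ determine a node $u$, and we play $y_u$. This satisfies (2) because $b_u$ is the worst vertex.

Without the sign condition, let $b_t$ be the random vertex of $B_t^T(S_t)$ with independent coordinates and mean $\xi_{Tt}$, drawn independently across stages. These vertices define a random node $u$, and we play $\mathbb E[y_u]$. The vertex $b_t$ is independent of $u^-$, and $T_t,h_t$ are affine. Taking expectations in the node constraints therefore gives (2).

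In both cases $f_y(\xi)\le\eta_j$ whenever $\xi\in U_j$, and Lemma 1 bounds the cost.

*From a policy to (4).* Let $Y$ be the polyhedron defined by the node constraints. Let $D$ be the polytope of pairs $(\pi,g)$ with

$$\pi_{\omega j}\ge0\ \ (j\in S_\omega),\qquad \sum_\omega\pi_{\omega j}=\frac1N\ \ (j\in[N]),\qquad g_u\in\pi_uB_u,$$

where $\pi_u=\sum_{\omega\succeq u}\sum_j\pi_{\omega j}$. The value of (4) is $\inf_Y\max_D\Phi$, where $\Phi=\sum_u(Q_tg_u+\pi_uq_t)^\top y_u$.

Fix a policy and a point $(\pi,g)\in D$. Attach to each node $u$ the observation $(g_u/\pi_u,b_u)$, using any point of $B_u$ as the first component if $\pi_u=0$. The observations along a leaf $\omega$ form a path $\xi^\omega$ that lies in $U_j$ for all $j\in S_\omega$. Let $y_u$ be the decision of the policy after the observations leading to $u$. Then $(y_u)\in Y$, and $\Phi=\sum_{\omega,j}\pi_{\omega j}f_y(\xi^\omega)$ is at most (3). By Property 1(i), the value of (4) is at most (3).

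*Counting.* Under the sign condition, a leaf is determined by one index $j\in S_H$ together with, for each $i\ne j$, the number of sets $S_t$ that contain $i$. These numbers lie in $\{0,\dots,H\}$. They vanish except for the at most $\Delta$ samples that overlap with $j$. $\square$

Three consequences of Theorem 1 are used below.

(i) Letting $x$ vary in (4) gives a linear program for $v^*$. Hence a finite $v^*$ is attained.

(ii) For $\Delta=0$ and under the sign condition, (4) applies the formula of Xie (2020, Theorem 1) along each sample path. For every fixed $\Delta$ its size is polynomial. This covers objective uncertainty only, where $T_t=0$.

(iii) Dropping the sign condition multiplies the number of leaves by at most $2^{\dim\xi}$. So for $p=\infty$, the decision problem is always in EXPTIME.

## 4. Complexity Analysis

We will construct a fixed finite list of stage types $(Q_t,q_t,T_t,W_t,h_t,\mathcal Y_t)$. Each has one scalar random parameter, and its set $\mathcal Y_t$ is a unit cube. Call an instance *elementary* if all of the following hold:

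- its stages come from this list;
- $\mathcal X=[0,1]$, $c=1$, $\theta=1$ and $N\le H$;
- all sample entries lie in $\{-2,0,1\}$.

**Theorem 2.** *Let $p=\infty$, and consider either of the following classes of elementary instances:*

*(a) instances with right-hand-side uncertainty only, where $Q_t=0$ and each $T_t$ is constant and nonpositive;*

*(b) instances with objective uncertainty only.*

*For each class, the following statements hold.*

*(i) Deciding whether $v^*\le0$ is EXPTIME-complete.*

*(ii) No algorithm decides it in time $O(2^{H/10})$.*

*(iii) For every fixed odd $N\ge5$ and every $\gamma<(N-1)/2$, no algorithm decides the instances with $N$ samples in time $O(H^\gamma)$.*

*In class (a), these statements hold even under the promise that $v^*\in\{0,1\}$.*

The proof has three steps. We first describe one step of a computation by a polytope of constant dimension. We then check exponentially many steps in a few stages, assuming that an adversary controls certain selector variables. Finally, we choose samples that give the adversary this control.

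### 4.1. Step I: A Tape Stored in Two Variables

A *sweeping machine* has an alphabet $\Gamma=\{0,\dots,g-1\}$, a finite set $C$ of control states, and maps $\varphi:C\times\Gamma\to C\times\Gamma$ and $\psi:C\to C$. A *sweep* starts from a configuration $(\alpha_0,w)$ with $w\in\Gamma^L$. It computes $(\alpha_i,w_i')=\varphi(\alpha_{i-1},w_i)$ for $i\in[L]$, and returns $(\psi(\alpha_L),\,w_L'\cdots w_1')$. Because the word is reversed, successive sweeps cross the tape in alternating directions.

**Lemma 2.** *There is a sweeping machine with states $\alpha_{\rm start}$ and $\alpha_{\rm acc}$ that has the following property. Suppose $\mathsf U$ halts on $w$ within $J\ge|w|$ steps, and $L\ge4J$. Then $L$ sweeps from $(\alpha_{\rm start},w0^{L-|w|})$ end in state $\alpha_{\rm acc}$ if and only if $\mathsf U$ accepts $w$.*

*Proof.* Take the tapes of $\mathsf U$ to be one-way infinite. Store them as tracks of one word with marked head positions, and let $0$ be the unmarked blank. The first sweep places the marks on the first cell. The heads never leave the first $J+1\le L$ cells.

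One step of $\mathsf U$ takes four sweeps, and $\psi$ advances the phase. A forward sweep collects the scanned symbols. A backward sweep rewrites them and shifts the heads that move left. A second forward sweep shifts the heads that move right. The last sweep restores the orientation. When $\mathsf U$ halts, the control enters one of two absorbing states. $\square$

We fix this machine. For $L\ge|w|$, let ${\rm acc}(w,L)\in\{0,1\}$ indicate whether the $L$ sweeps end in $\alpha_{\rm acc}$.

Put $\beta=4g$ and encode a word as a point on a parabola:

$$ {\rm code}(w)=(s,s^2),\qquad s=\sum_iw_i\beta^{-i}\in[0,1/4].$$

Trailing zeros do not change the code. For $\sigma=(s_1,s_2)$, define the *defect* $\delta(\sigma)=s_2-s_1^2$.

Let $\mathcal K$ be the polytope of triples $(\sigma,\lambda,\bar\sigma)$ for which $\sigma,\bar\sigma\in[0,1]^2$, $\lambda$ is a probability vector on $\Gamma$, and some $\rho$ satisfies

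$$
\begin{gathered}
0\le\rho_a\le\lambda_a/4\quad(a\in\Gamma),\qquad \bar s_1=\sum_a\rho_a,\\
\beta s_1=\bar s_1+\sum_aa\lambda_a,\qquad
\beta^2s_2=\bar s_2+\sum_a(a^2\lambda_a+2a\rho_a).
\end{gathered}
\tag{5}
$$

System (5) is a linear relaxation of removing the first symbol of a word. The next lemma shows that removing a fractional symbol lowers the defect.

**Lemma 3.**

*(i) $(\sigma,e_a,{\rm code}(w))\in\mathcal K$ if and only if $\sigma={\rm code}(aw)$.*

*(ii) If $(\sigma,\lambda,\bar\sigma)\in\mathcal K$ and $G$ has distribution $\lambda$, then $\delta(\bar\sigma)\le\beta^2\delta(\sigma)-\frac12{\rm Var}(G)$.*

*Proof.* (i) For $\lambda=e_a$ and $\bar\sigma={\rm code}(w)$, system (5) reduces to $\beta s_1=a+\bar s_1$ and $\beta^2s_2=(a+\bar s_1)^2$.

(ii) Put $F=\rho_G/\lambda_G\in[0,1/4]$. By (5),

$$\bar s_1=\mathbb EF,\qquad\beta s_1=\mathbb EG+\mathbb EF,\qquad\beta^2s_2=\bar s_2+\mathbb EG^2+2\,\mathbb E[GF].$$

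With an independent copy $(G',F')$ of $(G,F)$, this gives

$$
\beta^2\delta(\sigma)-\delta(\bar\sigma)={\rm Var}(G)+2\,{\rm Cov}(G,F)
=\tfrac12\,\mathbb E\left[(G-G')^2+2(G-G')(F-F')\right].
$$

Now $|F-F'|\le1/4$, and $|G-G'|\le(G-G')^2$ because $G-G'$ is an integer. So the right-hand side is at least $\frac14\mathbb E(G-G')^2=\frac12{\rm Var}(G)$. $\square$

A *state* is a vector $v=(\sigma,\tau,\nu)\in[0,1]^2\times[0,1]^2\times[0,1]^C$. Its parts represent the unread tape, the written tape and the control. Encode a configuration as $[\alpha,w]=({\rm code}(w),0,e_\alpha)$.

The *step relation* $\mathcal R$ contains $((\sigma,\tau,\nu),(\bar\sigma,\bar\tau,\bar\nu))$ if there is a probability vector $\mu$ on $C\times\Gamma$ such that:

- the marginals of $\mu$ are $\nu$ and some $\lambda$;
- the marginals of the image of $\mu$ under $\varphi$ are $\bar\nu$ and some $\lambda'$;
- $(\sigma,\lambda,\bar\sigma)\in\mathcal K$ and $(\bar\tau,\lambda',\tau)\in\mathcal K$.

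These conditions form a fixed linear system that does not depend on $L$.

Let $\Psi$ be the matrix with $\Psi e_\alpha=e_{\psi(\alpha)}$. For a given $L$, the *sweep relation* is

$$
\mathcal S=\left\{\big((\sigma,0,\nu),(\sigma^+,0,\Psi\nu')\big):\ \big((\sigma,0,\nu),(0,\sigma^+,\nu')\big)\in\mathcal R^L\right\}.
\tag{6}
$$

**Proposition 1.** *Let $w\in\Gamma^L$. Then $([\alpha,w],v)\in\mathcal S$ if and only if $v$ encodes the configuration obtained from $(\alpha,w)$ by one sweep.*

*Proof.* The actual sweep, with unit vectors $\mu$, satisfies the constraints by Lemma 3(i).

Conversely, take any chain of $L$ steps as in (6). Let $\sigma_0={\rm code}(w),\sigma_1,\dots,\sigma_L=0$ be its first components, and let $G_i$ have the distribution $\lambda$ used in step $i$. Since $\delta(\sigma_0)=\delta(\sigma_L)=0$, iterating Lemma 3(ii) gives

$$0\le-\frac12\sum_{i\in[L]}\beta^{2(L-i)}\,{\rm Var}(G_i).$$

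Hence each $G_i$ is a constant $a_i\in\Gamma$. The equations for $s_1$ in (5) then give $\sum_ia_i\beta^{-i}=\sum_iw_i\beta^{-i}$, so $a_i=w_i$ for all $i$.

A probability vector on $C\times\Gamma$ whose two marginals are unit vectors is itself a unit vector. By induction and Lemma 3(i), the state after step $i$ has $\nu=e_{\alpha_i}$ and $\tau={\rm code}(w_i'\cdots w_1')$. Taking $i=L$ proves the claim. $\square$

### 4.2. Step II: Many Steps in Few Stages

Fix a word $w$ of length $r$ and integers $n\ge2$ and $k\ge1$ with $L:=n^k\ge r$. We build a system of deterministic constraints on

$$H=r+2k(n+2)$$

stages. All variables lie in $[0,1]$. Each stage holds copies of the boundedly many earlier variables that are still needed, so constraints link only consecutive stages.

The first $r$ stages compute ${\rm code}(w)$, one symbol at a time, by Lemma 3(i). The remaining stages form $2k$ *blocks*. Each block consists of an opening stage, $n$ *slots* and a closing stage.

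- The opening stage holds an *input pair* of states $(v_0,v_{\rm end})$. It also chooses a state $v_1$ and a pair of states $P_0$.
- Slot $i\in[n]$ chooses a *selector* $z_i$, a pair $P_i$ and, if $i<n$, a state $v_{i+1}$.
- The closing stage copies $z_n$ and the *output pair* $P_n$.

The constraints of a block are

$$
\begin{gathered}
0=z_0\le z_1\le\dots\le z_n,\qquad v_n=v_{\rm end},\\
|P_i-(v_{i-1},v_i)|\le(1-z_i+z_{i-1})\,e,\qquad |P_i-P_{i-1}|\le(1-z_{i-1})\,e,\qquad i\in[n].
\end{gathered}
\tag{7}
$$

If the selectors jump from $0$ to $1$ at slot $i$, then (7) forces $P_n=(v_{i-1},v_i)$. Both of these states are chosen before slot $i$.

The blocks are linked as follows.

- In block $1$, $v_0=({\rm code}(w),0,e_{\alpha_{\rm start}})$, and the $\alpha_{\rm acc}$-coordinate of $v_{\rm end}$ equals $1-x$.
- For $\ell\ne k$, the input of block $\ell+1$ equals the output of block $\ell$.
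- The output of block $k$ and the input of block $k+1$ have the respective forms $((\sigma,0,\nu),(\sigma^+,0,\Psi\nu'))$ and $((\sigma,0,\nu),(0,\sigma^+,\nu'))$.
- The output of block $2k$ lies in $\mathcal R$.

Only finitely many stage types occur, whatever $w$, $n$ and $k$ are.

**Lemma 4.**

*(i) Let $x=1-{\rm acc}(w,L)$. Suppose the selectors are revealed stage by stage, and are binary and nondecreasing within each block. Then the other variables can be chosen as functions of the selectors seen so far, so that all constraints hold.*

*(ii) Suppose a solution is given for each $\mathbf i=(i_1,\dots,i_{2k})\in[n]^{2k}$, and that its selectors in block $\ell$ are $z_i=\mathbb I(i\ge i_\ell)$. Suppose also that whenever $\mathbf i$ and $\mathbf i'$ first differ in position $\ell$, their solutions agree before slot $\min\{i_\ell,i'_\ell\}$ of block $\ell$. Then their common value of $x$ is $1-{\rm acc}(w,L)$.*

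*Proof.* Put $\mathcal R_\ell=\mathcal S^{n^{k-\ell}}$ for $\ell\le k$ and $\mathcal R_\ell=\mathcal R^{n^{2k-\ell}}$ for $\ell>k$. Call the output of block $\ell$ *correct* if it lies in $\mathcal R_\ell$. Call its input *correct* if it lies in $\mathcal R_\ell^{\,n}$.

By the links and (6), a correct input of block $\ell+1$ implies a correct output of block $\ell$. Conversely, every correct output of block $\ell$ can be linked to a correct input of block $\ell+1$.

(i) In block $1$, let $v_{\rm end}$ encode the configuration after $L$ sweeps. This input is correct by Proposition 1. In a block with correct input, fix a chain $v_0,\dots,v_n=v_{\rm end}$ whose consecutive pairs lie in $\mathcal R_\ell$. Set $P_i=(v_{i-1},v_i)$ if $z_{i-1}=0$, and $P_i=P_{i-1}$ otherwise. Then (7) holds and the output is correct. Proceeding block by block, the last output lies in $\mathcal R_{2k}=\mathcal R$.

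(ii) We show by backward induction on $\ell$ that all inputs and outputs are correct in all the given solutions. The outputs of block $2k$ are correct by the last link.

Assume that the outputs of block $\ell$ are correct. Fix every entry of $\mathbf i$ except $i_\ell$, and let $v_0,\dots,v_n$ be the states of block $\ell$ in the solution with $i_\ell=n$. The solution with $i_\ell=i$ agrees with this one before slot $i$. It therefore has the same input and the same states $v_0,\dots,v_i$, and its output is $(v_{i-1},v_i)$. Thus $(v_{i-1},v_i)\in\mathcal R_\ell$ for all $i\in[n]$, and the common input is correct. This completes the induction.

In particular, the input of block $1$ lies in $\mathcal S^L$. Applying Proposition 1 $L$ times shows that its state $v_{\rm end}$ encodes the configuration after $L$ sweeps. $\square$

### 4.3. Step III: One Sample Path per Block

The constraint $z_i=\xi$ would hand the selectors to the adversary, but it violates the sign condition. We split it into two effects. A high observation will force $z_i=1$ directly. A low observation will force $z_i=0$ indirectly, because it keeps a certain sample possible.

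*Proof of Theorem 2.* Membership in EXPTIME follows from Theorem 1. We turn to the lower bounds.

*The instance.* Take the system of Section 4.2 with objective $x$, radius $\theta=1$, and $N=2k+1$ samples indexed by $0,\dots,2k$. Sample $\zeta^0$ is identically zero. For $\ell\in[2k]$, sample $\zeta^\ell$ equals $-2$ in the slots of block $\ell$, equals $1$ in the closing stage of block $\ell$, and is zero elsewhere.

Writing $\xi$ for the parameter of the current stage, add the following to every block.

| | Slot $i$ | Closing stage |
|---|---|---|
| Class (a): constraint | $2z_i-\xi\ge1$ | $-z_n-\xi\ge-2$ |
| Class (b): cost | $(\xi+1)(1-z_i)$ | $(\xi-1)z_n$ |

In class (b), the quantity $1-z_i$ is held in a variable of its own. There are no other costs. The resulting instance $I(w,n,k)$ is elementary and belongs to the stated class. We claim that

$$
v^*\le0\iff{\rm acc}(w,n^k)=1,
\tag{8}
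$$

and that $v^*=1-{\rm acc}(w,n^k)$ in class (a).

*A feasible policy.* In each block, set $z_i=1$ if some observation in slots $1,\dots,i$ exceeds $-1$. Otherwise set $z_i=0$. Complete the policy by Lemma 4(i).

In a slot, we always have $\xi\le1$, and $z_i=0$ implies $\xi\le-1$. In the closing stage of block $\ell$, we always have $\xi\le2$. If $z_n=1$ there, then the path is not in $U_\ell$, and so $\xi\le1$.

Hence the constraints of class (a) hold, and all costs of class (b) are nonpositive. In both classes, $v^*\le1-{\rm acc}(w,n^k)$.

*Test paths.* For $\mathbf i\in[n]^{2k}$, define a *main path*. In block $\ell$ it equals $-1$ in the slots $i<i_\ell$, and equals $1$ in the remaining slots and in the closing stage. It is zero in all other stages. Every main path lies in $U_0$.

A *side path* is obtained from a main path by changing one block $\ell$: all its slots become $-1$, and its closing stage becomes $2$. This path lies in $U_\ell$.

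Call a policy *obedient* if, on all these paths, it has $z_i=1$ in every slot with $\xi=1$, and $z_n=0$ in every closing stage with $\xi=2$.

Consider an obedient policy on the main path of $\mathbf i$. In block $\ell$ it has $z_i=1$ for $i\ge i_\ell$. On the corresponding side path it has $z_n=0$, so all selectors of block $\ell$ vanish there. The two paths agree before slot $i_\ell$. By nonanticipativity, $z_i=0$ for $i<i_\ell$ on the main path as well. Nonanticipativity also gives the agreement required in Lemma 4(ii). Thus every obedient policy has $x=1-{\rm acc}(w,n^k)$.

In class (a), every feasible policy is obedient. This proves the claim for class (a).

In class (b), suppose $v^*\le0$. The variables are bounded, so Theorem 1 provides an optimal policy. All cost terms are nonnegative on the test paths, and every $U_j$ contains a test path. Hence each supremum in (3) is nonnegative. Since $x\ge0$, it follows that $x$ and all these suprema are zero. So every cost term vanishes on every test path, and the policy is obedient. Therefore ${\rm acc}(w,n^k)=1$, which proves (8).

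*Part (i).* Let $A$ be a language in EXPTIME. Let $\mathsf M$ be an exponential-time machine that accepts exactly when the part of its input after $\#$ is not in $A$. Given $u$, put $w=\langle\mathsf M\rangle\#u$. Then $\mathsf U$ accepts $w$ if and only if $u\in A$. It halts within $2^k/4$ steps for some $k$ polynomial in $|u|$. By Lemma 2 and (8), the map $u\mapsto I(w,2,k)$ is a polynomial-time reduction.

*Parts (ii) and (iii).* Suppose such an algorithm exists, and let $r=|w|$.

- For (ii), take $n=2$ and $k=r$. Then $H=9r$ and $L=2^r$.
- For (iii), take $n=r$ and $k=(N-1)/2\ge2$. Then $H=O(r)$ and $L=r^k$.

Let $\mathsf M$ be the machine that builds $I(w,n,k)$ from $w$, runs the algorithm, and accepts if $v^*\le0$. Writing the instance takes polynomial time in case (ii) and time $O(r\log r)$ in case (iii). In both cases, $\mathsf M$ runs in time $O(L^{1-\epsilon})$ for some $\epsilon>0$.

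Take $w=\langle\mathsf M\rangle\#u$ with $u$ sufficiently long. By Property 1(iii), $\mathsf U$ halts on $w$ within $L/4$ steps and disagrees with $\mathsf M$. By Lemma 2 and (8), $\mathsf M$ accepts $w$ if and only if $\mathsf U$ does. This is a contradiction. $\square$

Theorem 2 calls for several comments.

(i) No exact linear programming reformulation can be computed in polynomial time. Unless NP = EXPTIME, the same holds for mixed-integer linear reformulations.

(ii) The hard instances have $\Delta=N-1$. Together, Theorems 1 and 2 show that the complexity of either class is $H^{\Theta(N)}$. The difficulty comes from confusion between samples, since for $N=1$ or $\theta=0$ both classes are linear programs with $O(NH)$ variables and constraints.

(iii) The theorem concerns exact feasibility. Intermediate decisions can have exponentially many digits, and the hard instances lack relatively complete recourse. In class (a), adding a nonnegative slack with unit cost to each stage restores complete recourse and preserves (8), because the optimum is attained. The unit gap between the two possible values need not survive this change. The theorem does not rule out efficient methods that tolerate small constraint violations.

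## 5. Other Reference Distances and Classical Models

### 5.1. Constraint Uncertainty Only with Any Reference Distance

For finite $p$, all stages share one perturbation budget. We handle this with two samples per block and perturbations that double from one block to the next. The construction lets $T_t$ depend on the preceding decision, as the two-stage model does.

**Theorem 3.** *For every $p\in[1,\infty]$, it is EXPTIME-hard to distinguish $v^*=0$ from $v^*=1$. This holds with constraint uncertainty only, under the sign condition, and with one random parameter and a constant number of variables and constraints per stage.*

*Proof.* Take the system of Section 4.2 with $n=2$, objective $x$ and $\theta=1$. In each block, impose $z_2=1$ and copy $z_1$ into slot $2$. Add the constraints

$$-(1-z_1)\,\xi\ge0\ \text{ in slot }2,\qquad -z_1\,\xi\ge0\ \text{ in the closing stage}.$$

These have the form (2) with $T_t\le0$.

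Let $\epsilon=2^{-2k}$. The *base sample* equals $-2$ in slot $2$ and in the closing stage of every block, and is zero elsewhere. For each $\ell\in[2k]$, add two samples that differ from it only in block $\ell$:

- sample $(\ell,+)$ equals $1+\epsilon$ in slot $1$ and $2$ in slot $2$;
- sample $(\ell,-)$ equals $-1-\epsilon$ in slot $1$ and $2$ in the closing stage.

*A feasible policy.* Set $z_1=1$ exactly when the observation in slot $1$ is positive. A positive observation in slot $2$ of block $\ell$ occurs only in the ball of $(\ell,+)$, where $z_1=1$. A positive observation in the closing stage occurs only in the ball of $(\ell,-)$, where $z_1=0$. By Lemma 4(i), $x=1-{\rm acc}(w,2^k)$ is feasible.

*No other $x$ is feasible.* For $\mathbf i\in[2]^{2k}$, change slot $1$ of each block $\ell$ of the base sample to $2^{\ell-1}\epsilon$ if $i_\ell=1$, and to $-2^{\ell-1}\epsilon$ if $i_\ell=2$. This path is within $L_1$ distance $1$ of the base sample.

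Suppose $i_\ell=1$. Follow this path through slot $1$ of block $\ell$, and follow sample $(\ell,+)$ afterwards. The $L_1$ distance of the resulting path from that sample is

$$\sum_{\ell'<\ell}2^{\ell'-1}\epsilon+(1+\epsilon-2^{\ell-1}\epsilon)=1.$$

Since $\|\cdot\|_p\le\|\cdot\|_1$, every policy must be feasible on both paths. The second path forces $z_1=1$ in block $\ell$, and nonanticipativity transfers this to the first. In the same way, $i_\ell=2$ forces $z_1=0$.

Lemma 4(ii) now gives $v^*=1-{\rm acc}(w,2^k)$. The reduction in the proof of Theorem 2(i) completes the argument. $\square$

### 5.2. Stochastic, Robust and Quantified Linear Programs

**Theorem 4.** *Consider (2) with right-hand-side uncertainty only and one random parameter per stage. Deciding whether the optimal value is at most zero is EXPTIME-complete for*

*(i) the stochastic model, in which the $\xi_t$ are independent and uniform on $\{0,1\}$; and*

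*(ii) the robust model, in which $\xi$ ranges over $[0,1]^H$.*

*Both remain hard when the stages come from a fixed finite list and the optimal value is promised to be $0$ or $1$.*

*Proof.* Model (i) is a linear program on a binary tree of depth $H$. Model (ii) is (1) with $N=1$, $\zeta^1=e/2$, $\theta=1/2$ and $p=\infty$. By Theorem 1, it is a linear program with the same node constraints on the same tree. So both problems are in EXPTIME, and they have the same value when only $x$ carries a cost.

For hardness, take the system of Section 4.2 with $n=2$ and objective $x$. Impose $z_1=\xi$ in slot $1$ and $z_2=1$ in slot $2$ of every block. By Lemma 4, the value of model (i) is $1-{\rm acc}(w,2^k)$. The reduction in the proof of Theorem 2(i) applies. $\square$

We note two consequences.

(i) A quantified linear program asks whether $\exists y_0\,\forall\xi_1\in[0,1]\,\exists y_1\cdots\forall\xi_H\in[0,1]\,\exists y_H$ a given linear system holds. Copying variables forward turns it into model (ii). Conversely, fixing $x=0$ turns our hard instances into quantified linear programs. This problem is therefore EXPTIME-complete.

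(ii) If all variables of a quantified linear program are binary, depth-first search decides it in polynomial space. So unless PSPACE = EXPTIME, the continuous problem is strictly harder than its binary counterpart.

## 6. Summary of Main Results

Table 1 compares the two-stage and multi-stage models.

**Table 1.** Complexity of DRMSP.

| Setting | $H=1$ (Xie 2020) | Arbitrary $H$ | Reference |
|---|---|---|---|
| $p=\infty$, sign condition | Tractable | EXPTIME-complete; $H^{\Theta(\Delta)}$ for overlap $\Delta$ | Theorems 1, 2 |
| $p=\infty$, objective uncertainty only | Tractable | EXPTIME-complete; $H^{\Theta(\Delta)}$ for overlap $\Delta$ | Theorems 1, 2 |
| $p=1$, constraint uncertainty only | Tractable | EXPTIME-hard | Theorem 3 |
| $p=\infty$, $N=1$, no sign condition | NP-hard | EXPTIME-complete | Theorem 4 |

For a modeler, the sign condition must now be paired with a check on the data. When few sample paths overlap, (4) is exact and small. When many overlap, no exact method is efficient on all instances.

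## 7. Conclusion

The conditions that make two-stage ∞-Wasserstein models tractable do not suffice with many stages. For $p=\infty$, the model is complete for exponential time, and under those conditions its complexity is governed by the overlap between sample paths. Several questions remain open. For finite $p$, we have given no upper bound and have not treated objective uncertainty only. We have also made no attempt to minimize the constant state dimension, and it would be useful to know the smallest dimension at which the hardness begins.
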